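# A Decentralized Sliced Ellipsoid Method for Minty Min-Max Problems: Fewer than $\epsilon^{-4}$ Stochastic Gradients in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minty condition is a standard way to make non-convex-non-concave min-max games tractable. Under it, the decentralized method DADAM³ of Barazandeh, Huang and Michailidis reaches an $\epsilon$-first-order Nash equilibrium with $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-4})$ stochastic gradients. Later work has weakened the assumptions but kept the exponent 4. We show that this exponent is not optimal in any fixed dimension $d$. Our decentralized method, D-SLICE, uses $\tilde O(\epsilon^{-4+4/(d-1)})$ stochastic gradients for $d\ge5$ and $\tilde O(\epsilon^{-4+4/d})$ for $2\le d\le4$. It runs for only $O(\log^3(1/\epsilon))$ iterations, and the hidden factors are polynomial in $d$. It has linear speedup in the number of nodes, allows heterogeneous data, and needs no bound on gradients or iterates. For every $d\ge5$, a lower bound over Lipschitz Minty vector fields matches its sample complexity up to logarithms.

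**Keywords:** first-order Nash equilibria, Minty condition, decentralized optimization, sample complexity, ellipsoid method

## 1. Introduction

Many learning problems are solved by networks of machines that see only noisy gradients and exchange messages only with their neighbours. Their cost is governed by the number of stochastic gradients and by the number of times the machines must synchronize. Adversarial formulations add a further difficulty, because they lead to min-max games that are neither convex nor concave.

A common remedy is the Minty variational inequality (VI) condition. Barazandeh, Huang and Michailidis [1] analyse DADAM³ under this condition, with identically distributed data, bounded gradients and bounded iterates. For $M$ nodes, batch sizes $m_k$, and $t$ gossip steps per iteration with mixing rate $\rho$, their main theorem states
$$
\frac1N\sum_{k=1}^N\mathbb E\|\nabla F(\bar z_k)\|^2\le\frac{B_1}{N}+\frac{B_2}{MN}\sum_{k=1}^N\frac{\sigma^2}{m_k}+\frac{B_3M\rho^t}{1-\rho^t},
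$$
where $B_1$ and $B_3$ grow with the dimension $d$. Accuracy $\epsilon$ therefore costs $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-4})$ gradient evaluations. To our knowledge, no smaller exponent is known for the latter under these assumptions, even on one machine.

This paper lowers that exponent in every fixed dimension, reduces the number of iterations to a polylogarithm, and proves that the new exponent is optimal for Minty vector fields when $d\ge5$. The results concern gradient evaluations and communication. Local arithmetic is not counted, and for large $d$ the saving in samples appears only at very small $\epsilon$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the algorithm, Section 5 gives its guarantee, and Section 6 gives the lower bound. Proofs are in the Supplement.

## 2. Related Work

### 2.1 Min-Max Problems under the Minty Condition

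Without structure, finding a stationary point of a constrained min-max problem takes exponentially many queries [2]. For convex-concave games, $\tilde O(\epsilon^{-2})$ stochastic gradients suffice [3]. Between these cases, mini-batch extragradient methods attain $\tilde O(\epsilon^{-4})$ under pseudo-monotonicity [4] and under the Minty or weak Minty condition [5]. Subsequent papers remove large batches [6], widen the weak Minty range [7] and relax the variance assumption [8]. All of these bounds are dimension-free and have exponent 4.

### 2.2 Cutting Planes and Fixed Points

The closest algorithm is that of Anagnostides, Farina, Sandholm and Zhang [9]. With exact evaluations, it solves VIs under the Minty condition in $\mathrm{poly}(d,\log(1/\epsilon))$ time. We borrow its plan of enclosing the Minty point in ellipsoids while testing only for stationarity. Its cuts have margin of order $\epsilon^2$, so running it on mini-batches again costs $\epsilon^{-4}$ samples. Noisy cutting planes for convex minimization are studied in [10].

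Several of our tools are classical. These are shallow ellipsoid cuts [11, 12], robust mean estimation by majority [11], and the location of Brouwer fixed points by bisection [13, 14]. Our lower bound reduces from the randomized fixed-point bound of Chen and Teng [15]. In noiseless minimization, Vavasis [16] combined a grid with descent to improve exponents in fixed dimension; see also [17]. The new step here is to solve a fixed-point problem across the thin directions of the ellipsoid, which produces a cut that tolerates much more noise.

### 2.3 Decentralized Min-Max Problems

Liu et al. [18] analyse a decentralized optimistic gradient method under the Minty condition, and [1] adds adaptive momentum. Beznosikov et al. [19] allow heterogeneous data and changing networks, but their Minty bound has an error floor that depends on the heterogeneity. All three iteration bounds are at least of order $\epsilon^{-2}$. For aggregation we use either a spanning tree, as in [20], or repeated gossip, as in [1].

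## 3. Preliminaries and Problem Formulation

The nodes of a graph jointly solve
$$
\min_{\boldsymbol\theta\in\mathbb R^{p_1}}\max_{\boldsymbol\alpha\in\mathbb R^{p_2}}F(\boldsymbol\theta,\boldsymbol\alpha)=\frac1M\sum_{i=1}^M\mathbb E_{\xi\sim\mathcal D_i}f(\boldsymbol\theta,\boldsymbol\alpha;\xi).\tag{1}
$$
Node $i$ samples from $\mathcal D_i$, and these distributions may differ. Write $z=(\boldsymbol\theta,\boldsymbol\alpha)$ and $d=p_1+p_2\ge2$. Let $G=(\nabla_{\boldsymbol\theta}F,-\nabla_{\boldsymbol\alpha}F)$, which is the field denoted $\nabla F$ in [1]. Let $G_i$ be the corresponding field of node $i$.

**Definition 3.1** ([1]). A random point $\hat z$ is an $\epsilon$-stochastic first-order Nash equilibrium ($\epsilon$-SFNE) if $\mathbb E\|G(\hat z)\|^2\le\epsilon^2$.

In one *iteration*, the nodes evaluate stochastic gradients at a list of points fixed at the start of that iteration, and then aggregate the results. In one *communication round*, neighbours exchange messages. Because a list can be long, we also count the vectors sent.

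**Notation.** The constants $L$, $D$ and $\sigma$ are those of Section 5 and are known to the algorithm. Set $\kappa=LD/\epsilon$ and $\ell=\log(2d\kappa)$. We assume $\kappa\ge1$, since otherwise the origin is a solution. Define
$$
s=\begin{cases}d-1,&d\le4,\\ d-2,&d\ge5,\end{cases}\qquad\qquad \gamma=2-\frac4{s+1}.
$$
For $P\succ0$, let $\|v\|_P=(v^\top Pv)^{1/2}$ and $E(c,P)=\{z:\|z-c\|_{P^{-1}}\le1\}$. The projection of $v$ on a subspace $\mathcal A$ is $v_{\mathcal A}$. The notation $O(\cdot)$ hides absolute constants, except in rates written in terms of $\epsilon$ alone, where the other parameters are fixed. The notation $\tilde O(\cdot)$ also hides logarithms.

## 4. A Decentralized Sliced Ellipsoid Algorithm

We first describe the method on one machine, where we call it SLICE. Replacing $G(z)$ by $\epsilon^{-1}G(\epsilon z/L)$, we work in units where $L=\epsilon=1$ and $D=\kappa$.

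**Single Computing Node.** The method uses a routine $\mathrm{Est}(z,\eta)$ that is meant to return $G(z)$ within distance $\eta$. It maintains a family of balls, one of which contains the Minty point. Put $\mu=1/(2d)$ and $\tau=1/(40d^{3/2})$. For a radius $r>1/4$, put
$$
n=\max\{1,\lfloor r^{2/(s+1)}\rfloor\},\qquad R=\frac{n}{160d^2},\qquad \eta_r=\frac{\tau R}{2dr}.\tag{2}
$$

A *slice search* takes a point $c$ and a subspace $\mathcal B$ of dimension $j$. If $j=0$, it returns $c$. Otherwise, choose orthonormal coordinates on $c+\mathcal B$ with origin $c$, and split $Y=[-2R,2R]^j$ into $n^j$ equal cubes. Assign to each cube centre $x$ the table entry $\mathrm{Est}(x,\tau)_{\mathcal B}$. Let $\tilde G$ be the multilinear interpolant of this table, extended to $\mathbb R^j$ by clamping each coordinate to the range of the centres. The search returns $y\in Y$ with
$$
\langle\tilde G(y),y-y'\rangle\le0\qquad\text{for all }y'\in Y.\tag{3}
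$$
An entry is computed only when it is first needed. Lemma S.1 shows that roughly $n^{j-1}$ entries suffice.

> **Algorithm 1: Shrink$(o,r)$**
>
> Set $c=o$ and $P=r^2I$, and repeat the following steps.
>
> 1. Let $\mathcal B$ be the span of the eigenvectors of $P$ with eigenvalue at most $R^2$. Let $\mathcal A=\mathcal B^\perp$, and let $w$ be a unit top eigenvector of $P$.
> 2. If $\dim\mathcal B>s$, stop. Return $\{c\}$ if $d\le4$. Return $\{o'+\frac r2w,\ o'-\frac r2w\}$ if $d\ge5$, where $o'=c+\langle o-c,w\rangle w$.
> 3. If $\lambda_{\max}(P)>(2dr)^2$, choose $v\in\{w,-w\}$ with $\langle v,o-c\rangle\le0$ and go to step 5.
> 4. Obtain $y$ by a slice search on $(c,\mathcal B)$, and set $g=\mathrm{Est}(y,\eta_r)$. If $\|g\|\le1/2$, halt the whole method and output $y$. Otherwise set $v=g_{\mathcal A}$, and return $\emptyset$ if $v=0$.
> 5. With $u=Pv/\|v\|_P$, update
> $$c\leftarrow c-\frac{\mu(1-\mu)}{2(1+\mu)}\,u,\qquad P\leftarrow\Big(1+\frac54\mu^2\Big)\Big(P-\frac{\mu}{1+\mu}uu^\top\Big).$$

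> **Algorithm 2: SLICE**
>
> 1. Set $\mathcal O=\{0\}$ and $r=\kappa$.
> 2. While $r>1/4$, run Shrink$(o,r)$ for all $o\in\mathcal O$ in parallel, replace $\mathcal O$ by the union of the returned sets, and set $r\leftarrow\sqrt{r^2/4+R^2}$.
> 3. Output any $o\in\mathcal O$ with $\|\mathrm{Est}(o,1/4)\|\le1/2$, or the origin if there is none.

**Multiple Computing Nodes.** In D-SLICE, every node runs Algorithm 2 with the same rule for breaking ties. Only $\mathrm{Est}(z,\eta)$ uses the network.

Each node computes $J$ independent mini-batch gradients at $z$, each of size $\max\{1,\lceil288\sigma^2/(M\eta^2)\rceil\}$. Here $J=\lceil C\ell\rceil$ for a large absolute constant $C$. Averaging along a breadth-first spanning tree gives all nodes the same $J$ vectors. The routine returns the first of these that has more than $J/2$ of them within distance $2\eta/3$. If there is no such vector, it returns the first one. All nodes therefore hold identical states.

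Three comments explain the design.

**(1)** An error $\eta$ in a gradient of unit size displaces a cut by about $\eta r$. Ordinary cuts therefore stop helping once the ellipsoid is that thin in some direction. The slice search finds a point whose gradient gives a cut along the long directions instead.

**(2)** A slice search costs about $n^{s-1}$ coarse estimates, and the fine estimate costs as much as $r^2/n^2$ of them. The choice (2) makes both of order $r^\gamma$.

**(3)** For $d\ge5$, the method never searches a slice of dimension $d-1$. Splitting a needle-shaped ellipsoid and following both halves is cheaper. This improves the exponent from $4-4/d$ to $4-4/(d-1)$.

## 5. Convergence Analysis

**Assumption A.** The stochastic gradients of node $i$ have mean $G_i(z)$ and mean squared error at most $\sigma^2$. Every evaluation uses a fresh independent sample. The field $G$ is $L$-Lipschitz.

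**Assumption B (Minty VI condition).** There is $z_*$ with $\|z_*\|\le D$ and $\langle G(z),z-z_*\rangle\ge0$ for all $z\in\mathbb R^d$.

Letting $z$ approach $z_*$ from every direction shows that $G(z_*)=0$.

**Assumption C (Mixing matrix).** The graph is fixed and undirected. It supports a symmetric doubly stochastic matrix $W$ with $\rho=\|W-\frac1M\mathbf 1\mathbf 1^\top\|_2<1$.

Compared with [1], we drop the bounds on gradients and iterates and the requirement that the $\mathcal D_i$ coincide.

**Theorem 5.1.** *Under Assumptions A–C, all nodes running D-SLICE output the same $\epsilon$-SFNE of (1). On every run:*

1. *There are $O(d^3\ell^3)$ iterations, each using $O\big(\log(2M)/\sqrt{1-\rho}\big)$ communication rounds.*
2. *Each edge carries $O(d^3\ell^4\kappa^\gamma)$ vectors in total.*
3. *The number of stochastic gradients evaluated by each node is*
$$
O\left(d^3\ell^4\Big(\frac{LD}{\epsilon}\Big)^{\gamma}\Big(1+\frac{d^8\sigma^2}{M\epsilon^2}\Big)\right).
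$$

*If the stochastic gradients have entries bounded by $G_\infty$, as in [1], the tree can be replaced by $t=O\big((\ell+\log(M+MG_\infty/\epsilon))/(1-\rho)\big)$ multiplications by $W$ per iteration. The bound in item 2 is then multiplied by $t$.*

Since $\gamma<2$ for every $d$, all three costs have a better dependence on $\epsilon$ than those of DADAM³.

**Corollary 5.2.** *Fix $d$, $L$, $D$ and $\sigma$, and let $M=O(\epsilon^{-2})$. Up to logarithms and the cost of one network averaging, an $\epsilon$-SFNE is obtained at the following costs.*

| Method | Iterations | Vectors per edge | Gradients per node |
|---|---|---|---|
| DADAM³ [1] | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-4}/M$ |
| D-SLICE, $d=2$ | polylog | polylog | $\epsilon^{-2}/M$ |
| D-SLICE, $d=3$ | polylog | $\epsilon^{-2/3}$ | $\epsilon^{-8/3}/M$ |
| D-SLICE, $d=4$ | polylog | $\epsilon^{-1}$ | $\epsilon^{-3}/M$ |
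| D-SLICE, $d\ge5$ | polylog | $\epsilon^{-2+4/(d-1)}$ | $\epsilon^{-4+4/(d-1)}/M$ |

## 6. Performance Limits

Theorem 5.1 holds for any vector field satisfying Assumptions A and B, because its proof never uses the objective $F$. We now compare it with the best possible method for that class.

**Theorem 6.1.** *Let $d\ge3$. Set $\gamma'=1/2$ if $d=3$ and $\gamma'=2-4/(d-1)$ if $d\ge4$. There are $c_d,\kappa_d>0$ such that the following holds whenever $\kappa\ge\kappa_d$ and $\sigma\ge30d\epsilon$. If a randomized algorithm makes at most $S$ oracle calls and returns an $\epsilon$-SFNE for every field and oracle satisfying Assumptions A and B, then*
$$
S\ge c_d\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{\kappa^{\gamma'}}{\log\kappa}.
$$

The bound counts calls over all nodes, and it holds for identical data and unrestricted communication. For $d\ge5$ we have $\gamma'=\gamma$, so the oracle complexity of this class is
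$$
\tilde\Theta\big(\epsilon^{-4+4/(d-1)}\big).
$$
The hard fields need not be signed gradients of an objective. The theorem therefore leaves room for methods that exploit this additional structure.

## 7. Conclusion

In every fixed dimension, stochastic min-max games satisfying the Minty condition can be solved over a network with polynomially fewer than $\epsilon^{-4}$ gradient evaluations and polylogarithmically many iterations. For Minty vector fields with $d\ge5$, the optimal exponent is $4-4/(d-1)$.

Two questions remain open. For $d=3$ and $d=4$ we only place the exponent in $[5/2,8/3]$ and $[8/3,3]$, respectively. We also do not know whether the lower bound extends to signed gradient fields.

# Supplement

**Notation.** Until the proof of Theorem 6.1 we use the units $L=\epsilon=1$. A call $\mathrm{Est}(z,\eta)$ is *accurate* if its result is within $\eta$ of $G(z)$. For $r>1/4$, definition (2) gives $n\le4r$, so $R\le r/160$ and $\eta_r\le\tau$. In particular, the radius in Algorithm 2 is multiplied by at most $0.51$ at each level and never exceeds $\kappa$.

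## Technical Lemmas

The first lemma is the bisection argument of [13, 14], in the form we need.

**Lemma S.1.** *Let $j\ge1$ and $b=\lceil\log_2(n+1)\rceil$. For any table, a point satisfying (3) can be found by reading at most $j(b+2)n^{j-1}$ entries in at most $jb+1$ batches.*

*Proof.* Let $\Pi_Y$ be the projection on $Y$, and set $\Phi(y)=y-\Pi_Y(y-\tilde G(y))$. This map is continuous, and its zeros are exactly the points of $Y$ satisfying (3).

Let $x_1<\dots<x_n$ be the coordinates of the cube centres, and put $x_0=-3R$ and $x_{n+1}=3R$. On each hyperplane $\{y_i=x_k\}$ with $0\le k\le n+1$, the map $\Phi$ is determined by $n^{j-1}$ entries.

For $\lambda\in[0,1]$, the map $y-\lambda\Pi_Y(y-\tilde G(y))$ has no zero on the boundary of the box $(-3R,3R)^j$. Hence $\Phi$ has Brouwer degree 1 on that box. Read its $2j$ bounding hyperplanes in the first batch.

Suppose the current box has nonzero degree and its bounding hyperplanes have been read. If some side spans more than one interval $[x_k,x_{k+1}]$, read a hyperplane that splits those intervals as evenly as possible. If $\Phi$ has a zero on it, return that zero. Otherwise, by additivity, one of the two halves has nonzero degree. The degree depends only on boundary values, so the entries already read identify such a half. Continue with it.

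After at most $jb$ splits, every side spans one interval. On this box $\tilde G$ is affine in $y_1$ between two hyperplanes that have been read. Thus $\Phi$ is known throughout the box, and it has a zero there. ∎

The next lemma is a version of the shallow-cut update [11, 12].

**Lemma S.2.** *Let $(c^+,P^+)$ be the result of step 5 of Algorithm 1. If $z\in E(c,P)$ and $\langle v,z-c\rangle\le\mu\|v\|_P$, then $z\in E(c^+,P^+)$. Moreover, $\log\det P^+\le\log\det P-1/(8d)$.*

*Proof.* Let $x=P^{-1/2}(z-c)$ and $e=P^{1/2}v/\|v\|_P$. Then $\|x\|\le1$, $\|e\|=1$ and $x_1:=\langle e,x\rangle\in[-1,\mu]$. With $\nu=\mu(1-\mu)/(2(1+\mu))$,
$$
(x+\nu e)^\top(I+\mu ee^\top)(x+\nu e)=\|x\|^2+\mu(x_1+1)(x_1-\mu)+\mu^2+(1+\mu)\nu^2\le1+\tfrac54\mu^2 .
$$
Since $(I+\mu ee^\top)^{-1}=I-\frac\mu{1+\mu}ee^\top$, this is the first claim. Since $\mu\le1/4$, the change in $\log\det P$ is
$$
d\log(1+\tfrac54\mu^2)-\log(1+\mu)\le\tfrac58\mu-\tfrac78\mu=-\tfrac1{8d}.\qquad∎
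$$

The following lemma is the main step of the analysis.

**Lemma S.3.** *Suppose step 4 is executed with $z_*\in E(c,P)$, all its estimates are accurate, and $\|g\|>1/2$. Then $v=g_{\mathcal A}$ is nonzero and $\langle v,z_*-c\rangle\le\mu\|v\|_P$.*

*Proof.* For the analysis, fill the unread table entries with the exact values of $G_{\mathcal B}$. This does not change the search. The grid spacing is $4R/n=\tau/\sqrt d$. So $h:=\tilde G(y)$ is a convex combination of entries at points within distance $\tau$ of $y$, and
$$
\|h-G(y)_{\mathcal B}\|\le2\tau,\qquad \|h\|\ge\|g_{\mathcal B}\|-3\tau.\tag{4}
$$

Let $p=c+(z_*-c)_{\mathcal B}$. Since $z_*\in E(c,P)$, the definition of $\mathcal B$ gives $\|p-c\|\le R$. Hence $Y$ contains the ball of radius $R$ around $p$ in $c+\mathcal B$. Maximizing (3) over that ball yields
$$
\langle h,y-p\rangle\le-R\|h\|.
$$
Also $\|y-p\|\le(2\sqrt d+1)R$ and $(y-z_*)_{\mathcal B}=y-p$. Together with (4), these give
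$$
\langle G(y)_{\mathcal B},y-z_*\rangle\le-R\|g_{\mathcal B}\|+(4\sqrt d+5)\tau R.\tag{5}
$$

The test in step 3 failed, so $\|c-z_*\|\le2dr$. Since $y-c\in\mathcal B$ and $2dr\,\eta_r=\tau R$,
$$
\langle G(y)_{\mathcal A},y-z_*\rangle\le\langle v,c-z_*\rangle+\tau R.\tag{6}
$$

By Assumption B, the left sides of (5) and (6) have a nonnegative sum. Furthermore,
$$
(4\sqrt d+6)\tau\le10\sqrt d\,\tau=\mu/2<\mu\|g\|\le\mu(\|v\|+\|g_{\mathcal B}\|).
$$
It follows that
$$
\langle v,z_*-c\rangle<-R\|g_{\mathcal B}\|+\mu R(\|v\|+\|g_{\mathcal B}\|)\le\mu R\|v\|.
$$
The strict inequality excludes $v=0$. Finally, $R\|v\|\le\|v\|_P$ because $v\in\mathcal A$. ∎

**Lemma S.4.** *Let $1/4<r\le\kappa$.*

*(i) Whatever the estimates are, Shrink$(o,r)$ makes $O(d^2\ell)$ updates. Every point it queries or returns lies within $(2d\kappa)^{O(1)}$ of $o$.*

*(ii) If $\|z_*-o\|\le r$ and all estimates are accurate, then it either halts the method or returns a point within $\sqrt{r^2/4+R^2}$ of $z_*$.*

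*Proof.* (i) Every cut direction $v$ lies in $\mathcal A$, which is invariant under $P$. So $P^+$ is block diagonal with respect to $\mathcal A\oplus\mathcal B$. On $\mathcal B$ we have $P^+\succeq P$. On $\mathcal A$ we have $P^+\succeq P/(1+\mu)\succeq(R^2/2)I$. By induction, $P\succeq(R^2/2)I$ throughout.

By Lemma S.2, the number of updates is therefore at most
$$
T=8d^2\log(2r^2/R^2)=O(d^2\ell).
$$
Moreover, $\lambda_{\max}(P)\le r^2(1+\frac54\mu^2)^T\le r^2(2r^2/R^2)^{5/2}$. An update moves $c$ by at most $\lambda_{\max}(P)^{1/2}$. Queries lie within $2R\sqrt d$ of $c$, and $\|o'-o\|\le\|c-o\|$. This proves the bound on distances.

(ii) Initially $z_*\in E(c,P)$. In step 3,
$$
\langle v,z_*-c\rangle\le\langle v,z_*-o\rangle\le r\le\mu\|v\|_P.
$$
In step 4, unless the method halts, Lemma S.3 gives $\langle v,z_*-c\rangle\le\mu\|v\|_P$ and rules out returning $\emptyset$. By Lemma S.2, the inclusion $z_*\in E(c,P)$ persists.

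Suppose the procedure stops in step 2. If $d\le4$, all semi-axes are at most $R$, so $\|z_*-c\|\le R$. If $d\ge5$, at most one semi-axis exceeds $R$, so $z_*$ is within $R$ of the line $c+\mathbb Rw$. Its projection on that line is within $r$ of $o'$, and hence within $r/2$ of one of the two returned points. Pythagoras' theorem completes the proof. ∎

**Lemma S.5.** *Conditionally on the past, each call to $\mathrm{Est}$ is accurate with probability at least $1-e^{-J/4}$. All nodes obtain the same result within the number of communication rounds stated in Theorem 5.1.*

*Proof.* Each of the $J$ network averages has mean $G(z)$ and mean squared error at most $\eta^2/288$. By Markov's inequality, its error exceeds $\eta/6$ with probability at most $1/8$. We allow a further rounding error of $\eta/6$.

By Hoeffding's inequality, more than half of the vectors are within $\eta/3$ of $G(z)$, except with probability $e^{-2J(3/8)^2}\le e^{-J/4}$. In that case each of these vectors passes the selection test. Conversely, any vector that passes is within $2\eta/3$ of one of them, and so is within $\eta$ of $G(z)$.

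Averaging on a breadth-first tree takes at most twice the diameter in rounds. A scaled Chebyshev polynomial $q$ of degree $O(\log(2M)/\sqrt{1-\rho})$ satisfies $q(1)=1$ and $|q|<1/M$ on $[-\rho,\rho]$. All entries of $q(W)$ are then positive, so the diameter is at most $\deg q$.

For the gossip version, each node first rounds its mini-batch gradients to $\Delta\mathbb Z^d$, where $\Delta=\eta/(3\sqrt d)$. This changes each average by at most $\eta/6$ and places it in $(\Delta/M)\mathbb Z^d$. After $t$ multiplications by $W$, every local coordinate is within $\rho^t\sqrt M(G_\infty+\Delta)$ of that average. Once this is below $\Delta/(2M)$, each node recovers the average exactly by rounding. Every accuracy used satisfies $\log(1/\eta)=O(\ell)$, so the stated $t$ suffices. ∎

## Proof of Theorem 5.1

Call $\eta^{-2}$ the *weight* of an estimate of accuracy $\eta$.

**Bounding the cost of one ball.** From (2) and $r>1/4$,
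$$
n^{s-1}\le16r^\gamma,\qquad r^2/n^2\le4r^\gamma.
$$
Slices have dimension at most $s$. By Lemma S.1, one execution of step 4 takes $O(d\ell)$ iterations and makes $O(d\ell r^\gamma)$ estimates of weight $\tau^{-2}=O(d^3)$. It also makes one estimate of weight
$$
\eta_r^{-2}=O(d^9r^2/n^2)=O(d^9r^\gamma).
$$
By Lemma S.4(i), one call to Shrink takes $O(d^3\ell^2)$ iterations and makes $O(d^3\ell^2r^\gamma)$ estimates, of total weight $O(d^{11}\ell^2r^\gamma)$.

**Bounding the number of balls.** Let $r_k$ be the radius and $N_k$ the number of balls at level $k$, with $r_0=\kappa$. There are $O(\ell)$ levels. If $d\le4$, then $N_k\le1$.

If $d\ge5$, then $N_k\le2^k$, $\gamma\ge1$ and $n^2\le4r$. Hence
$$
r_{k+1}\le\frac{r_k}2+\frac{R^2}{r_k}\le\frac{r_k}2+\frac1{100},\qquad\text{so}\qquad r_k\le2^{-k}\kappa+\frac1{50}.
$$
While $r_k>1/4$, this gives $2^k\le2\kappa/r_k$.

In both cases $N_kr_k^\gamma\le2\kappa^\gamma$ at every level inside the loop. At most $16\kappa^\gamma$ balls reach the final step.

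**Combining the bounds.** Balls of the same level are processed in parallel. The method therefore takes $O(d^3\ell^3)$ iterations. It makes at most $Q=O(d^3\ell^3\kappa^\gamma)$ estimates, of total weight $O(d^{11}\ell^3\kappa^\gamma)$.

An estimate of accuracy $\eta$ sends at most $2J$ vectors across each tree edge and costs each node at most $J(1+288\sigma^2/(M\eta^2))$ gradients. Summing and restoring the original units proves items 1–3. Lemma S.5 gives the gossip variant.

**Bounding the gradient.** Suppose all estimates are accurate. A point output in step 4 of Algorithm 1 has $\|G\|\le1/2+\eta_r\le3/4$.

If no such point is output, Lemma S.4(ii) shows by induction that some final centre $o$ has $\|o-z_*\|\le1/4$. Then $\|G(o)\|\le1/4$, so $o$ passes the final test. Every point that passes this test has $\|G\|\le3/4$.

By Lemma S.5 and a union bound, some estimate is inaccurate with probability at most $Qe^{-J/4}$. On every run, Lemma S.4(i) gives $\|G(\hat z)\|\le\|\hat z-z_*\|\le(2d\kappa)^{O(1)}$. Therefore
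$$
\mathbb E\|G(\hat z)\|^2\le\tfrac9{16}+Qe^{-J/4}(2d\kappa)^{O(1)}\le1
$$
when the absolute constant $C$ in $J=\lceil C\ell\rceil$ is large enough. ∎

## Proof of Theorem 6.1

Call $\phi:\{1,\dots,n\}^j\to\{0,\pm e_1,\dots,\pm e_j\}$ a *discrete Brouwer function* if it has the following two properties.

- The point $x+\phi(x)$ lies in the grid for every $x$.
- $\|\phi(x)-\phi(x')\|_\infty\le1$ whenever $\|x-x'\|_\infty\le1$.

Every such function has a zero. We use the following result.

**Theorem** (Chen and Teng [15]). *For each $j\ge2$ there is $c_j'>0$ such that, for all large $n$, any randomized algorithm that finds a zero of every discrete Brouwer function with probability at least $2/3$ needs at least $c_j'n^{j-1}$ evaluations in the worst case.*

Let $q=1$ if $d=3$ and $q=2$ otherwise. Put $j=d-q\ge2$, and write $z=(a,b)\in\mathbb R^q\times\mathbb R^j$. The grid size $n$ is chosen below.

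**A continuous field.** Given $\phi$, let $\bar\phi$ be its multilinear interpolant, and let $\Pi$ be the projection on $[1,n]^j$. Define
$$
\beta(b)=\operatorname{clip}(b-\Pi b)-\bar\phi(\Pi b),
$$
where clip truncates each coordinate to $[-1,1]$. Then $\|\beta\|\le2\sqrt d$, and the Lipschitz constant of $\beta$ is bounded in terms of $d$ alone. One value of $\beta$ is determined by $2^j$ values of $\phi$.

By the first property of $\phi$, both terms of $\beta_i(b)$ are nonnegative when $b_i>n$ and nonpositive when $b_i<1$. Since $\|\bar\phi\|_1\le1$, this gives
$$
\langle\beta(b),b-\mathbf 1\rangle\ge-n,\qquad\|\beta(b)\|_1\ge\|\bar\phi(\Pi b)\|_1.\tag{7}
$$

By the second property, no grid cell has vertices carrying both $e_i$ and $-e_i$. So $\|\bar\phi\|_1=1$ on any cell with no zero vertex. Consequently, if $\|\beta(b)\|<1/\sqrt d$, then every cell containing $\Pi b$ has a zero of $\phi$ among its vertices.

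**The hard instances.** For $a_*\in\mathbb R^q$, set
$$
\psi(a)=\min\Big\{1,\frac{\|a-a_*\|^2}{n^2}\Big\},\qquad H(a)=\frac{n(a-a_*)}{\max\{n^2,\|a-a_*\|^2\}},
$$
and
$$
G(a,b)=\big(H(a),\ \psi(a)\beta(b)\big).
$$
We have $\langle H(a),a-a_*\rangle=n\psi(a)$. By (7), $G$ satisfies the Minty condition at $z_*=(a_*,\mathbf 1)$. Both $H$ and $\psi$ are $(2/n)$-Lipschitz, so $G$ is $L_d$-Lipschitz for a constant $L_d$ depending only on $d$.

Choose units in which $L=L_d$ and $\epsilon=1/(10\sqrt d)$. Then $K:=D/2$ equals $\kappa$ times a positive constant depending on $d$, and $\sigma^2\ge9d$. Put $n=\lfloor K^{q/(d-1)}\rfloor$, and draw $a_*$ uniformly from the ball of radius $K$ about the origin. For large $\kappa$ we have $\|z_*\|\le D$.

The oracle returns
$$
\big(H(a)+\zeta,\ \ p^{-1}X\,\psi(a)\beta(b)\big),\qquad p=8d/\sigma^2,
$$
with fresh independent $\zeta\sim N(0,\frac{\sigma^2}{2q}I_q)$ and $X\sim\mathrm{Bernoulli}(p)$. It is unbiased, and its variance is at most $\sigma^2/2+4d/p=\sigma^2$.

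For every fixed $a$ we have $\|H(a)\|^2\le\min\{1,n^2/\|a-a_*\|^2\}$. Integrating in polar coordinates about $a$ gives, for an absolute constant $C_0$,
$$
\mathbb E_{a_*}\|H(a)\|^2\le\omega,\qquad\Pr_{a_*}(\|a-a_*\|<n)\le\omega,\qquad\omega:=C_0(n/K)^q\log K.\tag{8}
$$
Since $q<d-1$, we have $\omega\to0$ as $\kappa\to\infty$.

**Removing the Minty point.** Fix $\phi$. Consider three laws for the transcript, which includes the coins $X$ and the output $(\hat a,\hat b)$.

- $\mathbb P$ is the law under the oracle above.
- $\mathbb P'$ is the law when $\psi$ is replaced by 1.
- $\mathbb P_0$ is the law when, in addition, $H$ is replaced by 0. It does not depend on $a_*$.

Let $\mathcal E$ be the event that the output, or some query with $X=1$, has its $a$-component at distance less than $n$ from $a_*$. Let $\mathcal Z$ be the event $\|\beta(\hat b)\|<1/\sqrt d$.

On $\mathcal E^c\cap\mathcal Z^c$, the output has $\|G\|\ge10\epsilon$. By Markov's inequality, this event has $\mathbb P$-probability at most $1/100$. Its $\mathbb P'$-probability is the same, because the two oracles give identical answers on $\mathcal E^c$.

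Under $\mathbb P_0$ the transcript is independent of $a_*$, and the expected number of queries with $X=1$ is at most $pS$. Let $a_k$ be the $a$-component of the $k$-th query. By (8) and the chain rule for relative entropy,
$$
\mathbb E_{a_*}\mathbb P_0(\mathcal E)\le(pS+1)\omega,
$$
$$
\mathbb E_{a_*}\mathrm{KL}(\mathbb P_0\|\mathbb P')=\frac q{\sigma^2}\,\mathbb E_{a_*}\mathbb E_0\sum_k\|H(a_k)\|^2\le\frac{2S\omega}{\sigma^2}.
$$
Pinsker's and Jensen's inequalities now give
$$
\mathbb P_0(\mathcal Z^c)\le\frac1{100}+(pS+1)\omega+\sqrt{S\omega/\sigma^2}.
$$
Suppose $S\le\sigma^2/(1000d\,\omega)$. For large $\kappa$ it follows that $\mathbb P_0(\mathcal Z)\ge0.9$, for every $\phi$.

**Reduction to fixed points.** The law $\mathbb P_0$ can be simulated with $2^j$ evaluations of $\phi$ for each query with $X=1$, and none for the other queries. Abort if there are more than $10pS$ such queries, which happens with probability at most $0.1$. Finally, evaluate $\phi$ at the vertices of a cell containing $\Pi\hat b$.

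This procedure finds a zero of $\phi$ with probability at least $0.8$, using at most $2^j(10pS+1)$ evaluations. By the theorem of Chen and Teng,
$$
2^j(10pS+1)\ge c_j'n^{j-1}.
$$

Thus, whether or not $S\le\sigma^2/(1000d\,\omega)$, there is $c>0$ depending only on $d$ such that for large $\kappa$,
$$
S\ge c\,\sigma^2\min\{\omega^{-1},\,n^{j-1}\}.
$$
Both $(K/n)^q$ and $n^{j-1}$ are of order $K^{q(d-1-q)/(d-1)}=K^{\gamma'}$. Restoring the original units proves the theorem. ∎
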